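\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\title{The Optimal Oracle-Independent Rate to Directional Stationarity\\ from One Random Step per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

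\begin{abstract}
This paper determines how fast one exploration step per iteration can force an arbitrary feasible method toward directional (d-)stationarity. Greenstein and Hallak proved that one random direction step makes all accumulation points d-stationary almost surely, and left finite-iteration guarantees open. We show that the same step, with multiscale lengths and a plain decrease test, has such a guarantee for every locally Lipschitz objective, closed convex feasible set and base method. In any bounded region, the expected number of iterates farther than $\delta$ from a local minimizer up to slope $\eps$ is $O(\delta^{-\theta_n}\log^2(1/\delta))$ for fixed $\eps$, where
\[
\theta_n=\tfrac12\bigl(n+2-\sqrt{n^2+4}\bigr)<1 .
\]
The bound implies the asymptotic d-stationarity theorem, under weaker assumptions. The irrational exponent is exact. For small $\delta$, a tuned step distribution achieves order $(\eps^{-(n+1)}\delta^{-1})^{\theta_n}$, and no exploration rule, even one that is adaptive and sees derivatives, improves on this by more than a factor depending only on $n$.
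\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Problem formulation}
Our subject is the problem
\begin{equation}\label{eq:main}
\min_{x\in C}h(x),
\end{equation}
in which $C\subseteq\R^n$ is closed and convex and $h$ is locally Lipschitz, with no smoothness, convexity or decomposition assumed. A \emph{base method}, or \emph{oracle}, proposes one feasible point per iteration. Nothing else is known about it.

Greenstein and Hallak \cite[Theorem~4.1]{GH} let each proposal compete with one random trial point. For $h$ directionally differentiable and bounded below, they proved that all accumulation points of the resulting sequence are almost surely d-stationary, whatever the oracle does. That theorem has no rate. Their finite-time estimate for the exploration step \cite[Appendix~F]{GH} concerns the weaker notion of $(\delta,\eps)$-Goldstein stationarity, and needs $C=\R^n$ and a global Lipschitz constant $L$. It bounds the expected number of nonstationary iterates by
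\begin{equation}\label{eq:GH}
\frac{8\Delta_0}{\delta\eps}\Bigl(1+\frac{4L}{\eps}\Bigr)^n,\qquad \Delta_0:=h(x^0)-\inf_C h .
\end{equation}
They leave open finite-iteration bounds for d-stationarity, for constrained problems and for locally Lipschitz objectives, as well as the value of adaptive sampling.

We address these questions by counting bad iterates, as in \eqref{eq:GH}, but for a notion that implies d-stationarity in the limit. Counting is the natural way to quantify a statement about all accumulation points and all oracles, since an oracle can postpone a bad iterate for as long as it likes. On a region of diameter $r$, where $\Delta_0$ can be of order $Lr$, the bound \eqref{eq:GH} has order
\[
S:=\Bigl(\frac L\eps\Bigr)^{n+1}\frac r\delta .
\]
We prove that, as $\delta\downarrow0$, the optimal order for the stronger notion is $S^{\theta_n}$. Here $\theta=\theta_n$ is the root in $(0,1)$ of
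\begin{equation}\label{eq:theta}
\theta\,(n+2-\theta)=n .
\end{equation}
Thus $\theta_1\approx0.382$, $\theta_2\approx0.586$, $\theta_3\approx0.697$, and $\frac n{n+2}<\theta_n<\frac n{n+1}$.

\paragraph{Main contributions.}
\begin{itemize}
\item \textbf{A finite-iteration form of the d-stationarity theorem.} One fixed sampling distribution gives an explicit bound for all accuracies and all oracles, under convex constraints and local Lipschitz continuity alone. Almost-sure local minimality of accumulation points, and hence d-stationarity, follows from it (Theorem~\ref{thm:main}).
\item \textbf{The exact rate.} A tuned distribution achieves $O(S^{\theta_n})$ (Theorem~\ref{thm:tuned}), and every exploration rule incurs $\Omega(S^{\theta_n})$ on some instance (Theorem~\ref{thm:lower}). A memoryless step that only compares function values is therefore minimax optimal. The exponent of $\delta$ stays the same if the target is weakened to approximate d-stationarity or to Goldstein stationarity.
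\item \textbf{Unchanged cost and compatibility.} The step takes one feasibility check and at most one function evaluation, and it keeps the descent inequality through which rates of the base method are transferred (Section~\ref{sec:oracles}).
\end{itemize}

\subsection{Mathematical preliminaries}
We write $\norm\cdot$ for the Euclidean norm, $B(x,s)$ and $B[x,s]$ for open and closed balls, and $\log$ for the base-two logarithm. The distance to the empty set is $+\infty$. We exclude the case of a single feasible point and work in the affine hull of $C$. So $C$ has nonempty interior and $n=\dim C\ge1$.

\begin{assumption}\label{ass}
The function $h$ is locally Lipschitz on $C$.
\end{assumption}

\begin{definition}[D-stationarity]
For $\eps\ge0$, a point $y\in C$ is \emph{$\eps$-d-stationary} if
\[
\liminf_{t\downarrow0}\frac{h(y+t(z-y))-h(y)}t\ge-\eps\norm{z-y}\qquad\text{for all }z\in C .
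\]
It is \emph{d-stationary} if this holds with $\eps=0$. When directional derivatives exist, this is the notion used in \cite{GH}.
\end{definition}

D-stationarity does not pass to limits. For $h(x)=\min\{x,0\}$, every $x>0$ is d-stationary and $0$ is not. A finite-iteration bound that implies the theorem of \cite{GH} must therefore use a stronger notion. We take it from Ekeland's variational principle \cite{Ekeland}. Fix a radius $r>0$ for the rest of the paper.

\begin{definition}[Local minimality up to slope $\eps$]
For $\eps\ge0$, let
\[
\cE_\eps:=\bigl\{y\in C:\ h(z)\ge h(y)-\eps\norm{z-y}\ \text{ for all }z\in C\cap B[y,r]\bigr\}.
\]
A point $x$ is \emph{$(\delta,\eps)$-optimal} if $\dist(x,\cE_\eps)\le\delta$.
\end{definition}

\begin{lemma}[Proof in Appendix~\ref{app:upper}]\label{lem:closed}
Every point of $\cE_\eps$ is $\eps$-d-stationary. If $y_m\in\cE_{\eps_m}$, $y_m\to y$ and $\eps_m\to\eps$, then $y\in\cE_\eps$.
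\end{lemma}

\begin{remark}[Relation to Goldstein stationarity]
A point $x$ is $(\delta,\eps)$-Goldstein stationary if some convex combination of Clarke subgradients at points of $B[x,\delta]$ has norm at most $\eps$. When $C=\R^n$, each $y\in\cE_\eps$ locally minimizes $h+\eps\norm{\cdot-y}$, so a single Clarke subgradient at $y$ has norm at most $\eps$. Hence $(\delta,\eps)$-optimality implies $(\delta,\eps)$-Goldstein stationarity.
\end{remark}

\section{Related Work}
Table~\ref{tab} lists the nearest results. We know of no earlier oracle-independent finite-iteration bound for approaching d-stationarity, and of no lower bound for exploration rules in this setting.

\paragraph{Methods for d-stationarity.}
The closest work is \cite{GH}, from which we take the outer scheme, the form of the exploration step and the idea of counting bad iterates. Its sequel \cite{GH2} obtains approximate d-stationarity in finite time for particular feasible-direction methods. It assumes a smooth-minus-convex objective, exact line searches and curvature bounds on $C$, and uses random exploration for the asymptotic statement. Methods for difference-of-convex (DC) programs \cite{Pang,FengYuan} reach d-stationarity through a known decomposition.

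\paragraph{Direct and random search.}
Dense sampling has long been known to give more than stationarity in the limit \cite{SolisWets}. Audet, Bouchet and Bourdin \cite{Audet} add a covering step to direct search, and to other algorithms, and obtain local minimizers. The qualitative part~(ii) of Theorem~\ref{thm:main} is of this kind, and our contribution is the rate behind it. Random directions give Goldstein-type complexity bounds for a standalone direct search in \cite{Palmieri}. Step lengths spread over geometric scales appear in blind search \cite{Dietz} and in gradientless descent \cite{Golovin}.

\paragraph{Query complexity.}
Goldstein stationary points can be found at a dimension-free cost proportional to $1/\delta$ \cite{Zhang}, whereas getting near an approximately stationary point takes exponentially many queries in $n$ \cite{KS}. Fixed-dimension algorithms for smooth problems \cite{HZ} use the same ordering of points as Ekeland's principle. These results concern finding one point with an algorithm that controls all of its iterates. Our upper bound starts from Aldous's observation \cite{Aldous} that random sampling leaves few better points for a descent method to visit, and applies it recursively across scales. Our lower bound nests the hidden wells familiar from Lipschitz global optimization \cite{NY}.

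\begin{table}[t]
\centering\small
\caption{Guarantees closest to ours. Orders are for fixed $n$, a region of diameter $r$, and small $\delta$.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Work & Setting & Target & Finite-iteration bound\\
\midrule
\cite[Theorem 4.1]{GH} & any oracle, convex $C$ & d-stationarity & none\\
\cite[Appendix F]{GH} & any oracle, $C=\R^n$ & Goldstein stationarity & $O(S)$\\
\cite{Audet} & covering step & local minimality & none\\
\cite{GH2} & smooth minus convex, curved $C$ & approximate d-stationarity & for specific methods\\
\midrule
This work & any oracle, convex $C$ & $(\delta,\eps)$-optimality & $\Theta(S^{\theta_n})$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Multiscale Exploration Procedure}\label{sec:alg}
Algorithm~\ref{alg:mep} is the random exploration procedure of \cite{GH} with two modifications. The step length follows a particular full-support distribution on $[0,4r]$, which gives substantial mass to every scale. The quadratic penalty is dropped from the acceptance test, because our analysis uses long moves with a small decrease. Algorithm~\ref{alg:outer} is the outer loop of \cite{GH}.

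\begin{algorithm}[h]
\caption{Multiscale Exploration Procedure (MEP)}\label{alg:mep}
\begin{algorithmic}[1]
\Require $x\in C$; $r>0$; positive weights $(w_j)_{j\ge0}$ with sum $1$.
\State Draw independently $v$ uniform on the unit sphere, $U$ uniform on $[0,1]$, and $J$ with $\Pp(J=j)=w_j$
\State $\hat y\gets x+2^{2-J}r\,U^{1/n}\,v$
\State \textbf{Return} $\hat y$ if $\hat y\in C$ and $h(\hat y)<h(x)$; otherwise \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Augmented method}\label{alg:outer}
\begin{algorithmic}[1]
\Require $x^0\in C$; an oracle $\mathcal O_C$ with outputs in $C$.
\For{$k=0,1,2,\ldots$}
\State $y^{k+1}\gets\mathrm{MEP}(x^k)$ and $z^{k+1}\gets\mathcal O_C(x^k)$
\State $x^{k+1}\gets$ a point of $\{y^{k+1},z^{k+1}\}$ with the least value of $h$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Sampling distributions]
Given $J=j$, the trial point $\hat y$ is uniform in $B(x,2^{2-j}r)$. The \emph{default weights} are $w_j=1/((j+1)(j+2))$, and they involve no problem data or target accuracy. The oracle may be randomized and may depend on the whole history. We require only that the sample $(v,U,J)$ used at $x^k$ be independent of $x^k$.
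\end{remark}

\section{Convergence Analysis}\label{sec:conv}
This section proves the upper bounds. The proofs of the lemmas are in Appendix~\ref{app:upper}.

For a nonempty compact set $X\subseteq C$, put $X^+:=\{z\in C:\dist(z,X)\le3r\}$. Let $L>0$ be a Lipschitz constant of $h$ on $X^+$, let $N_X$ be the least number of closed sets of diameter at most $r$ that cover $X$, and let
\[
\beta:=\min_{z\in X^+}\frac{\vol(C\cap B(z,r))}{\vol B(z,r)} .
\]
The ratio is continuous and positive on $C$, so $\beta>0$. For $C=\R^n$ we have $\beta=1$. We study
\[
Z_{\delta,\eps}(X):=\#\{k\ge0:\ x^k\in X\text{ and }x^k\text{ is not }(\delta,\eps)\text{-optimal}\},
\]
and write $\kappa:=L/\eps$, so that $S=\kappa^{n+1}r/\delta$.

\begin{theorem}[Finite-iteration bound and d-stationarity]\label{thm:main}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg:outer} with the default weights and any feasible oracle.
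\begin{enumerate}
\item[(i)] For every compact $X\subseteq C$, every $0<\delta\le r$ and every $0<\eps\le L/2$,
\[
\E Z_{\delta,\eps}(X)\le\frac{140\,N_X}{\beta}\,(16\kappa)^n\Bigl(\frac r\delta\Bigr)^{\theta_n}\log^2\frac{16\kappa r}{\delta}.
\]
\item[(ii)] Almost surely, each accumulation point $x^*$ of $\{x^k\}$ minimizes $h$ over $C\cap B[x^*,r]$. In particular it is d-stationary.
\item[(iii)] Almost surely, if $\{x^k\}$ is bounded, then $\sum_k\dist(x^k,\cE_\eps)^p<\infty$ for all $\eps>0$ and $p>\theta_n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Tuned weights]\label{thm:tuned}
Let $\kappa\ge2$, and let $r/\delta$ exceed a threshold that depends only on $n$ and $\kappa$. There are weights, depending only on $n$, $\kappa$ and $r/\delta$, such that under Assumption~\ref{ass} and for every feasible oracle,
\[
\E Z_{\delta,\eps}(X)\le\frac{2^{15}\,16^n\,N_X}{\beta}\;S^{\theta_n}.
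\]
\end{theorem}

\begin{remark}[Choice of $X$ and of the step distribution]
The values $h(x^k)$ are nonincreasing. If the initial level set is bounded, it can serve as $X$, and then all iterates are counted. The uniform step length used in the experiments of \cite{GH} cannot give an exponent below $1$. Indeed, take $h=\norm\cdot$ on $\R^n$, $\eps<1$, $\norm{x^0}=2\delta$ and the identity oracle. Then $\cE_\eps=\{0\}$, and leaving $x^0$ requires a step shorter than $4\delta$. With lengths uniform on $[0,4r]$, this takes at least $r/\delta$ iterations on average.
\end{remark}

The proof combines two effects of the trial point. At a bad iterate, it has a fixed chance of lowering $h$ by order $\eps\delta$. This alone gives a bound of order $S$. The second effect is that it may land in a better place nearby. Divide a region into small cells and rank them by value. Iterates well above the $m$-th cell are rare, because there are $m$ cells in which the trial point can land. Iterates near the level of the $m$-th cell lie in a thin band of values, which the first effect crosses quickly. All other iterates lie in the $m-1$ best cells, and we repeat the argument in each of them. In suitable units, the count $T(\sigma)$ for a region of diameter $\sigma$ satisfies
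\[
T(\sigma)\lesssim\frac{(\sigma/\sigma')^n}{m}+\sigma'+(m-1)\,T(\sigma'),
\]
where $\sigma'$ is the cell diameter. For $T(\sigma)=\sigma^\theta$, the three terms balance when \eqref{eq:theta} holds.

To make this precise, fix $X$, $\delta\le r$ and $\kappa\ge2$. For a Borel set $A\subseteq C$, let $V(A):=\sum_{k\ge0}\Pp(x^k\in A)$ be the expected number of visits to $A$. Set
\[
\Gamma:=\frac{16^n}{\beta},\quad P:=\kappa^n,\quad I:=\Bigl\lceil\log\frac r\delta\Bigr\rceil,\quad t_i:=2^{-i}r,\quad u_i:=\frac{t_i}{\kappa^{n+1}},\quad j(s):=\Bigl\lfloor\log\frac{2r}s\Bigr\rfloor,
\]
and define the compact sets
\[
A_i:=\{x\in X:\ \text{some }z\in C\text{ has }t_i\le\norm{z-x}\le2t_i\text{ and }h(z)\le h(x)-\eps t_i\}.
\]

\begin{lemma}[Descent witness]\label{lem:witness}
Every $x\in X$ that is not $(\delta,\eps)$-optimal lies in $A_0\cup\dots\cup A_I$.
\end{lemma}

\begin{lemma}[Small balls]\label{lem:ball}
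Let $x\in X$ and $z\in C$, and suppose $\norm{z-x}\le s\le2r$ and $0<\rho\le s/2$. The trial point drawn at $x$ lies in $C\cap B(z,\rho)$ with probability at least $\beta\,w_{j(s)}(\rho/(4s))^n$.
\end{lemma}

\begin{lemma}[Level crossing]\label{lem:cross}
Let $A\subseteq C$ be Borel, $c\in\R$ and $p>0$. If $h(x)>c$ and $\Pp(h(\mathrm{MEP}(x))\le c)\ge p$ for all $x\in A$, then $V(A)\le1/p$.
\end{lemma}

The next lemma supplies the cell sizes for the recursion.

\begin{lemma}[Rate function]\label{lem:F}
There is a nondecreasing $F:[P,\infty)\to[P,\infty)$, depending only on $n$ and $\kappa$, such that:
\begin{enumerate}
\item[(a)] $F(\sigma)\le\max\{P,\sigma^{(n+1)/(n+2)}\}$;
\item[(b)] $\sigma^nF(F(\sigma))\le F(\sigma)^{n+2}$;
\item[(c)] $F(\kappa^{n+1})=P$, and $a^{1/3}F(\sigma)\le F(a\sigma)\le a^\theta F(\sigma)$ whenever $\sigma\ge\kappa^{n+1}$ and $a\ge1$;
\item[(d)] $F(\sigma)\le2\sigma^\theta$ for all sufficiently large $\sigma$.
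\end{enumerate}
\end{lemma}

For $0\le i\le I$, let $\sigma_{i,0}:=r/u_i=2^i\kappa^{n+1}$ and $\sigma_{i,l+1}:=F(\sigma_{i,l})$. By (a), and since $P>1$, this sequence is nonincreasing and equals $P$ from some first index $\ell_i$ on.

\begin{proposition}[Visits with a witness at one scale]\label{prop:core}
Let $0\le i\le I$ and $\omega>0$. Suppose that
\begin{equation}\label{eq:weights}
w_i\ge\omega\qquad\text{and}\qquad w_{j(\sigma_{i,l}u_i)}\ge2^{-l}\omega\quad(0\le l<\ell_i).
\end{equation}
Then $V(A_i)\le14\,N_X\,\Gamma\,F(2^i\kappa^{n+1})/\omega$.
\end{proposition}

\begin{proof}
We drop the index $i$ from $t_i$, $u_i$, $\sigma_{i,l}$ and $\ell_i$.

\emph{Step 1: bands of values.} Let $x\in A_i$, let $z$ be as in the definition of $A_i$, and put $\eta:=\eps t/2$. On $C\cap B(z,t/(2\kappa))$ we have $h\le h(x)-\eta$. By Lemma~\ref{lem:ball} with $s=2t$, for which $j(s)=i$, the trial point falls in this set with probability at least $w_i/(\Gamma P)$. Lemma~\ref{lem:cross} gives
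\begin{equation}\label{eq:band0}
V(A_i\cap\{c<h\le c+\eta\})\le\Gamma P/w_i\qquad\text{for every }c\in\R.
\end{equation}
For $\sigma\ge P$, a closed interval of length $L\sigma u$ is covered by at most $L\sigma u/\eta+1=2\sigma/P+1\le3\sigma/P$ intervals of the form $(c,c+\eta]$. Hence
\begin{equation}\label{eq:band}
V(A_i\cap\{c\le h\le c+L\sigma u\})\le3\Gamma\sigma/\omega\qquad(c\in\R,\ \sigma\ge P).
\end{equation}

\emph{Step 2: recursion.} We show by downward induction on $l=\ell,\dots,0$ that every Borel set $A\subseteq A_i$ with $\diam A\le\sigma_lu$ satisfies
\begin{equation}\label{eq:claim}
V(A)\le M_l:=14\cdot2^l\,\Gamma\sigma_{l+1}/\omega .
\end{equation}
For $l=\ell$ this follows from \eqref{eq:band}, since $\sigma_\ell=\sigma_{\ell+1}=P$ and $h$ varies by at most $LPu$ on $A$.

Let $l<\ell$ and $\rho:=\sigma_{l+1}u$. Choose a maximal set $\{a_1,\dots,a_K\}\subseteq A$ with mutual distances at least $\rho/2$, numbered so that $h(a_1)\le\dots\le h(a_K)$. The cells $A\cap B(a_\nu,\rho/2)$ cover $A$ and have diameter at most $\rho$. By induction, each receives at most $M_{l+1}$ expected visits. The sets $C\cap B(a_\nu,\rho/4)$ are disjoint. By Lemma~\ref{lem:ball} with $s=\sigma_lu\le r$ and by \eqref{eq:weights}, each of them is hit from every $x\in A$ with probability at least
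\[
p:=\frac{2^{-l}\omega}{\Gamma}\Bigl(\frac{\sigma_{l+1}}{\sigma_l}\Bigr)^n .
\]
Let $m:=\lceil(pM_{l+1})^{-1/2}\rceil$. If $K<m$, then $V(A)\le(m-1)M_{l+1}$. Otherwise put $c:=h(a_m)$ and split $A$ into three parts.
\begin{itemize}
\item From the part where $h>c+L\rho/2$, a trial point in any of the sets $C\cap B(a_\nu,\rho/4)$ with $\nu\le m$ is accepted and has value at most $c+L\rho/2$. By Lemma~\ref{lem:cross}, this part contributes at most $1/(mp)$.
\item The part where $|h-c|\le L\rho/2$ contributes at most $3\Gamma\sigma_{l+1}/\omega$, by \eqref{eq:band}.
\item If $h(x)<c-L\rho/2$ and $x$ lies in the cell of $a_\nu$, then $h(a_\nu)<c$, so $\nu<m$. This part contributes at most $(m-1)M_{l+1}$.
\end{itemize}
In both cases, the choice of $m$ yields
\[
V(A)\le3\Gamma\sigma_{l+1}/\omega+2\sqrt{M_{l+1}/p}.
\]
Lemma~\ref{lem:F}(b) says that $\sigma_{l+2}(\sigma_l/\sigma_{l+1})^n\le\sigma_{l+1}^2$. Therefore $M_{l+1}/p\le28\,(2^l\Gamma\sigma_{l+1}/\omega)^2$. Since $3+2\sqrt{28}<14$, this proves \eqref{eq:claim}.

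Finally, $A_i$ is a union of $N_X$ Borel sets of diameter at most $r=\sigma_0u$. Apply \eqref{eq:claim} with $l=0$ to each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i) The expected count.} We have $t_i\ge\delta/2$ and $\sigma_{i,l}u_i\ge Pu_i=t_i/\kappa$. So every index in \eqref{eq:weights} is at most $\log(4\kappa r/\delta)$, and the default weights satisfy \eqref{eq:weights} with $\omega=1/\log^2(16\kappa r/\delta)$. By Lemma~\ref{lem:F}(c), and since $1/3<\theta<1$ and $2^I\le2r/\delta$,
\[
\sum_{i=0}^IF(2^i\kappa^{n+1})\le\kappa^n\sum_{i=0}^I2^{i\theta}\le\frac{2\kappa^n(r/\delta)^\theta}{1-2^{-1/3}}\le10\,\kappa^n(r/\delta)^\theta .
\]
Lemma~\ref{lem:witness} gives $\E Z_{\delta,\eps}(X)\le\sum_iV(A_i)$, and Proposition~\ref{prop:core} completes the proof.

\emph{(ii) Accumulation points.} Since $L$ may be enlarged, (i) shows that $\E Z_{\delta,\eps}(X)<\infty$ for all $\delta,\eps>0$. Hence, almost surely, $Z_{1/m,1/m}(C\cap B[x^0,m])$ is finite for every integer $m\ge1$. On this event, each accumulation point $x^*$ satisfies $\dist(x^*,\cE_{1/m})\le1/m$ for all large $m$. By Lemma~\ref{lem:closed}, $x^*$ lies in $\cE_0$ and is d-stationary.

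\emph{(iii) Summability.} Let $d_k:=\dist(x^k,\cE_\eps)$. Grouping the terms by dyadic size gives
\[
\sum_{k:\,x^k\in X}\min\{r,d_k\}^p\le\sum_{m\ge1}(2^{1-m}r)^p\,Z_{2^{-m}r,\eps}(X).
\]
By (i), the right side has finite expectation when $p>\theta$. So almost surely the left side is finite for all rational $\eps>0$ and $p>\theta$ and all sets $X=C\cap B[x^0,R]$ with integer $R$. Monotonicity extends this to all $\eps>0$ and $p>\theta$. If the iterates are bounded, they lie in one such $X$, so only finitely many $d_k$ exceed $r$. Those terms are finite because $\cE_\eps\supseteq\cE_0\ne\emptyset$ by (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Let $\omega_i:=2^{-(I-i)/6}/60$, and note that $\sum_{m\ge0}2^{-m/6}<9.2$. For each $0\le i\le I$, add mass $\omega_i$ to the index $i$, and add mass $2^{-l}\omega_i$ to the index $j(\sigma_{i,l}u_i)$ for each $l<\ell_i$. The total is at most $3\sum_i\omega_i<1/2$. Distribute the remaining mass in proportion to the default weights. Then \eqref{eq:weights} holds with $\omega=\omega_i$. By Lemma~\ref{lem:witness}, Proposition~\ref{prop:core} and Lemma~\ref{lem:F}(c),
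\[
\E Z_{\delta,\eps}(X)\le840\,N_X\Gamma\sum_{i=0}^I2^{(I-i)/6}\,2^{-(I-i)/3}F(2^I\kappa^{n+1})\le840\cdot9.2\cdot2\,N_X\Gamma F(S)\le2^{14}N_X\Gamma F(S).
\]
Lemma~\ref{lem:F}(d) gives the result.
\end{proof}

\begin{remark}[Projections and other norms]
If the trial point is projected onto $C$ before the comparison, Lemma~\ref{lem:ball} holds with $\beta=1$, because the projection maps $B(z,\rho)$ into $C\cap B(z,\rho)$ for $z\in C$. The factor $1/\beta$ then disappears from both theorems. Without projection, the proofs use only the triangle inequality, convexity and the scaling of volume. They hold in any norm when $\hat y$ is drawn uniformly from the corresponding ball.
\end{remark}

\section{Optimality of the Rate}\label{sec:lower}
We now replace MEP in Algorithm~\ref{alg:outer} by an arbitrary \emph{exploration rule}. Such a rule selects one trial point $\hat y^{k+1}$ at iteration $k$. As before, $y^{k+1}=\hat y^{k+1}$ if this point is feasible and strictly better than $x^k$, and $y^{k+1}=x^k$ otherwise. The selection may depend measurably on internal randomness, on $C,L,r,\delta,\eps$, on the points $x^0,\hat y^1,z^1,\dots,\hat y^k,z^k$, and on the germs of $h$ at these points. The germ of $h$ at a point is its behavior on arbitrarily small neighborhoods, and it determines the value and all derivatives and subdifferentials there.

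\begin{theorem}[Lower bound; proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $C=B[0,r/2]$ and $\kappa=L/\eps\ge24$, and let $r/\delta$ exceed a threshold that depends only on $n$ and $\kappa$. Fix an exploration rule. For each of the following two statements, there are an $L$-Lipschitz DC function $h$ that is bounded below, a point $x^0\in C$ and a feasible oracle for which it holds. The outputs of the oracle form a fixed sequence with nonincreasing values.
\begin{enumerate}
\item[(i)] $\E Z_{\delta,\eps}(C)\ge2^{-17}\,24^{-n}\,S^{\theta_n}$.
\item[(ii)] In expectation, at least $2^{-15}(r/\delta)^{\theta_n}$ iterates are neither $(\delta,L/2)$-Goldstein stationary nor within distance $\delta$ of an $(L/2)$-d-stationary point.
\end{enumerate}
\end{theorem}

These objectives satisfy all the assumptions of \cite{GH}. For $X=C=B[0,r/2]$ we have $N_X=1$ and $\beta=2^{-n}$. So for $\kappa\ge24$ and small $\delta$, Theorems~\ref{thm:tuned} and~\ref{thm:lower} give
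\begin{equation}\label{eq:minimax}
2^{-17}\,24^{-n}\,S^{\theta_n}\ \le\ \inf_{\text{rules}}\ \sup_{h,\,x^0,\,\mathcal O_C}\E Z_{\delta,\eps}(C)\ \le\ 2^{15}\,32^{n}\,S^{\theta_n},
\end{equation}
where $h$ ranges over $L$-Lipschitz functions.

The construction mirrors the upper bound. A flat region contains small wells of increasing depth at random places, and the floor of each well contains a smaller arrangement of the same kind. The oracle visits the innermost wells in order of depth. At every level, the wells are sparse enough that the rule is unlikely to find one before the oracle does.

\section{Oracle Instantiations}\label{sec:oracles}
The rate-transfer results of \cite[Section~5]{GH} depend on exploration only through the inequality $h(x^{k+1})\le h(z^{k+1})$, which Algorithm~\ref{alg:outer} retains. They therefore remain valid for MEP. Because our bound counts all bad iterates, it can be combined with the guarantee of the base method at one and the same iterate. We state this for oracles with quadratic descent, which include the DCA and prox-linear oracles treated in \cite{GH}.

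\begin{corollary}[Simultaneous guarantees]
Let Assumption~\ref{ass} hold, and let $X:=\{x\in C:h(x)\le h(x^0)\}$ be bounded. Suppose that $h(x^k)-h(z^{k+1})\ge\alpha\norm{x^k-z^{k+1}}^2$ for some $\alpha>0$ and all $k$. Let $\eta>0$, and draw $k$ uniformly from $\{0,\dots,K-1\}$, independently of the run. With probability at least
\[
1-\frac1K\Bigl(\frac{\Delta_0}{\alpha\eta^2}+\E Z_{\delta,\eps}(X)\Bigr),
\]
the point $x^k$ is $(\delta,\eps)$-optimal and satisfies $\norm{x^k-z^{k+1}}\le\eta$.
\end{corollary}
\begin{proof}
An iteration with $\norm{x^k-z^{k+1}}>\eta$ lowers $h$ by more than $\alpha\eta^2$, so there are at most $\Delta_0/(\alpha\eta^2)$ of them. Add the expected number of iterates that are not $(\delta,\eps)$-optimal and divide by $K$.
\end{proof}

\section{Conclusions and Limitations}
\paragraph{Conclusions.} The oracle-independent d-stationarity guarantee of \cite{GH} follows from a finite-iteration bound that holds under convex constraints and local Lipschitz continuity. The optimal exponent in that bound is the root $\theta_n$ of \eqref{eq:theta}. It is attained by one memoryless random step per iteration, once the step length is spread over all scales. Adaptivity and derivative information do not improve the worst-case order.

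\paragraph{Limitations.} The bounds are exponential in $n$. Theorem~\ref{thm:lower} shows that this is unavoidable for $(\delta,\eps)$-optimality when $\kappa$ is large. The two sides of \eqref{eq:minimax} differ by a factor $2^{O(n)}$, and we match the dependence on $\eps$ only when $\delta$ is small in terms of $n$ and $\kappa$. The rates concern $\cE_\eps$ with $\eps>0$, and exact d-stationarity is obtained only in the limit. The lower bound applies to guarantees that must hold for every oracle, and it is not a bound on the cost of finding one good point. Finally, since the quadratic penalty is absent, we do not claim the square summability of accepted step lengths that \cite{GH} proves on the way to d-stationarity.

\appendix
\section{Proofs for Sections~\ref{sec:intro} and~\ref{sec:conv}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
For the first claim, apply the inequality defining $\cE_\eps$ to $y+t(z-y)$ with small $t>0$. For the second, let $z\in C$ with $\norm{z-y}<r$. For large $m$ we have $\norm{z-y_m}\le r$, so $h(z)\ge h(y_m)-\eps_m\norm{z-y_m}$. Let $m\to\infty$. If $\norm{z-y}=r$, approach $z$ along the segment from $y$ and use continuity.
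\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
This is the finite-dimensional argument for Ekeland's principle. The set
\[
K:=\{y\in C\cap B[x,\delta]:\ h(y)\le h(x)-\eps\norm{y-x}\}
\]
is compact and contains $x$. Let $y$ minimize $h$ on $K$. Since $\dist(x,\cE_\eps)>\delta$, we have $y\notin\cE_\eps$. So some $z\in C\cap B[y,r]$ satisfies
\[
h(z)<h(y)-\eps\norm{z-y}\le h(x)-\eps\norm{z-x}.
\]
As $h(z)<h(y)$, the point $z$ is not in $K$, which forces $\norm{z-x}>\delta\ge t_I$. Also $\norm{z-x}\le r+\delta\le2t_0$. Hence $t_i\le\norm{z-x}\le2t_i$ for some $0\le i\le I$, and $x\in A_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
The radius $R:=2^{2-j(s)}r$ lies in $[2s,4s)$, so $B(z,\rho)\subseteq B(x,R)$. We have $z\in X^+$ and $\rho\le r$. By convexity, the homothety with center $z$ and ratio $\rho/r$ maps $C\cap B(z,r)$ into $C\cap B(z,\rho)$. Thus $\vol(C\cap B(z,\rho))\ge\beta\vol B(z,\rho)$. Given $J=j(s)$, the trial point is uniform in $B(x,R)$, so it lies in $C\cap B(z,\rho)$ with probability at least $\beta(\rho/R)^n$.
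\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $E_k:=\{x^k\in A,\ h(y^{k+1})\le c\}$. On $E_k$, all later iterates have value at most $c$ and so lie outside $A$. The events $E_k$ are therefore disjoint. Since the sample used at $x^k$ is independent of $x^k$, we have $\Pp(E_k)\ge p\,\Pp(x^k\in A)$. Summing over $k$ gives $1\ge pV(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Let $a_0:=0$, $b_0:=1$, and
\[
a_{m+1}:=\frac n{n+2-a_m},\qquad b_{m+1}:=\frac{b_m}{n+2-a_m},\qquad F_m(\sigma):=\sigma^{a_m}P^{b_m},\qquad F:=\sup_{m\ge0}F_m .
\]
The map $a\mapsto n/(n+2-a)$ is strictly increasing on $[0,1]$, and $\theta$ is its only fixed point there. Hence $a_m$ increases strictly to $\theta$, with $a_1\ge1/3$, and $b_m\le2^{-m}$. If $a_m+b_m\le1$, then
\[
a_{m+1}+b_{m+1}\le\frac{n+1-a_m}{n+2-a_m}\le\frac{n+1}{n+2}.
\]
By induction this holds for all $m\ge0$. Since $F_0=P\le\sigma$, it gives (a).

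For (b), put $\varphi:=F(\sigma)$. Raising $\varphi\ge F_{m+1}(\sigma)$ to the power $n+2-a_m$ gives $\varphi^{n+2}\ge\sigma^nF_m(\varphi)$. Take the supremum over $m$.

For (c), we have $F_{m+1}(\kappa^{n+1})=P^{(n+1+b_m)/(n+2-a_m)}\le P$, with equality for $m=0$. So $F(\kappa^{n+1})=P$, and for $\sigma\ge\kappa^{n+1}$ the supremum may be restricted to $m\ge1$, where $1/3\le a_m<\theta$.

For (d), all but finitely many $m$ satisfy $P^{b_m}\le2$, and then $F_m(\sigma)\le2\sigma^\theta$. Each of the remaining functions $F_m$ is $o(\sigma^\theta)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}: the lower bound}\label{app:lower}
We use the following packing fact. If $R\ge2\rho$, then $B[0,R]$ contains at least $(R/(4\rho))^n$ disjoint closed balls of radius $\rho$ with centers in $B[0,R/2]$. To see this, take a maximal subset of $B[0,R/2]$ with mutual distances greater than $2\rho$. The closed balls of radius $2\rho$ around its points cover $B[0,R/2]$, and comparing volumes gives the count.

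\begin{lemma}[Scales]\label{lem:scales}
Fix $1\le T_*\le\tau_*$. For all sufficiently large $\Lambda$, there are $\ell\ge1$ and real numbers $\Lambda=\tau_{-1}\ge\tau_0\ge\dots\ge\tau_\ell=T_*$ such that $\tau_{\ell-1}\ge\tau_*$, $\tau_0\ge2^{-9}\Lambda^\theta$, and
\begin{equation}\label{eq:tau}
\tau_{l-1}^n\,\tau_{l+1}=2^{3n+l+4}\,\tau_l^{\,n+2}\qquad(0\le l<\ell).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell$ be the least integer with $(2/\theta)^\ell\ge\log\Lambda$. Put $\tau_\ell:=T_*$, treat $\tau_{\ell-1}\ge\tau_*$ as a parameter, and define the other terms by \eqref{eq:tau}. By downward induction, $\tau_{l-1}\ge\tau_l^{1+1/n}\ge\tau_l$ for $0\le l<\ell$.

Let $D_l:=\theta\log\tau_{l-1}-\log\tau_l$ and $\lambda:=\theta/n$. By \eqref{eq:theta}, $\lambda\le1/(n+1)$ and $\theta(n+2)-n=\theta^2$. Taking logarithms in \eqref{eq:tau} therefore gives
\begin{equation}\label{eq:defect}
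D_l=\lambda\,(3n+l+4+D_{l+1})\qquad(0\le l<\ell).
\end{equation}
Suppose first that $\tau_{\ell-1}=\tau_*$. Then $D_\ell$ is a constant, so \eqref{eq:defect} gives $D_l=O(\ell)$ uniformly in $l$. From $\log\tau_{l-1}=(\log\tau_l+D_l)/\theta$ we obtain $\log\tau_{-1}=O(\ell\theta^{-\ell})$. Since $\log\Lambda>(2/\theta)^{\ell-1}$, it follows that $\tau_{-1}<\Lambda$ for large $\Lambda$. Now $\tau_{-1}$ depends continuously on $\tau_{\ell-1}$ and is at least $\tau_{\ell-1}$. So we can choose $\tau_{\ell-1}\ge\tau_*$ with $\tau_{-1}=\Lambda$.

For this choice, $D_\ell\le\log\tau_{\ell-1}\le(n/(n+1))^\ell\log\Lambda$. Hence $\lambda^\ell D_\ell\le(\theta/2)^\ell\log\Lambda\le1$. By \eqref{eq:defect},
\[
D_0\le\sum_{l\ge0}\lambda^{l+1}(3n+l+4)+1\le\frac{3n+4}n+\frac1{n^2}+1\le9,
\]
which is the bound on $\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling the objective we may assume $L=1$, so that $\eps=1/\kappa$. We construct a random instance with finitely many possible values and bound the expected count over both the instance and the rule. Some fixed instance then satisfies the same bound. Let $\chi(s):=\min\{1,\max\{0,2-s\}\}$, and fix a unit vector $e$. Steps 1--5 prove (i).

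\emph{Step 1: the innermost wells.} By the packing fact, $B[3\delta e,\delta]$ contains $m_*:=\lceil(\kappa/24)^n\rceil$ disjoint closed balls of radius $6\eps\delta$. Fix such balls and call them \emph{slots}. Let $c$ be the center of a uniformly chosen slot, and set
\begin{equation}\label{eq:leaf}
g(x):=-\eps\delta\,\chi\bigl(\norm x/(4\delta)\bigr)-\max\{0,\,6\eps\delta-\norm{x-c}\}.
\end{equation}
We call the second term the \emph{needle} and the origin the \emph{marked point}. The function $g$ is $1$-Lipschitz, vanishes outside $B(0,8\delta)$, and takes values in $(-8\eps\delta,0]$. For $\norm y<2\delta$ we have $g(y)=-\eps\delta$, $g(c)=-7\eps\delta$ and $\norm{c-y}<6\delta$. Thus
\begin{equation}\label{eq:bad}
g(c)<g(y)-\eps\norm{c-y}\qquad\text{for all }y\in B(0,2\delta).
\end{equation}

\emph{Step 2: parameters.} Put
\[
T_*:=\lceil m_*/4\rceil,\qquad u:=\frac{8\eps\delta}{T_*},\qquad\tau_*:=\kappa T_*,\qquad\Lambda:=\frac r{2u}\ \ge\ \frac{S}{64\cdot24^n}.
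\]
Take $\ell$ and $\tau_l$ from Lemma~\ref{lem:scales}. Let $T_\ell:=T_*$ and $m_\ell:=m_*$. For $l=\ell-1,\dots,0$, let
\[
N_l:=\lfloor\tau_l/T_{l+1}\rfloor,\qquad T_l:=N_lT_{l+1},\qquad m_l:=2^{l+3}T_l .
\]
By induction, $N_l\ge1$ and $\tau_l/2\le T_l\le\tau_l$. Let $R_l:=u\tau_{l-1}$ for $0\le l\le\ell$, so that $R_0=r/2$ and $R_\ell\ge8\delta$. For $l<\ell$, equation \eqref{eq:tau} gives
\[
\Bigl(\frac{R_l}{8R_{l+1}}\Bigr)^n=\frac{2\tau_l}{\tau_{l+1}}\cdot2^{l+3}\tau_l\ \ge\ N_lm_l .
\]
So we can fix $N_lm_l$ disjoint closed balls of radius $2R_{l+1}\le R_l/4$ with centers in $B[0,R_l/2]$. We call these slots too, and divide them into $N_l$ groups of size $m_l$.

\emph{Step 3: the objective and the oracle.} Consider the ordered tree of depth $\ell$ in which each node $\alpha$ of depth $l<\ell$ has children $\alpha1,\dots,\alpha N_l$. Give each leaf $\alpha$ its own copy $g_\alpha$ of \eqref{eq:leaf}. For a node $\alpha$ of depth $l<\ell$, let $c_{\alpha a}$ be the center of a uniformly chosen slot of group $a$, and define
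\begin{equation}\label{eq:node}
g_\alpha(x):=\sum_{a=1}^{N_l}\Bigl[g_{\alpha a}(x-c_{\alpha a})-(a-1)\,uT_{l+1}\,\chi\bigl(\norm{x-c_{\alpha a}}/R_{l+1}\bigr)\Bigr].
\end{equation}
All slot choices are independent.

By induction, $g_\alpha$ is $1$-Lipschitz, vanishes outside $B(0,R_l)$, and takes values in $(-uT_l,0]$. Indeed, the summands are supported in disjoint slots, and the $a$-th takes values in $(-auT_{l+1},0]$. Its second term is constant on $B[c_{\alpha a},R_{l+1}]$. Outside that ball its first term vanishes, and its second term has slope at most $uT_l/R_{l+1}=T_l/\tau_l\le1$.

Let $h$ be the function of the root. Up to a constant, it is a finite linear combination of convex functions $\max\{0,\norm{x-c}-s\}$ with $s\ge0$, so it is DC. Let $x^0$ be a fixed boundary point of $C$. Then $h=0$ near $x^0$. From now on, slots and marked points are taken at their translated positions in $C$.

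Order the leaves lexicographically, and let $q_\nu$ be the marked point of the $\nu$-th leaf. Adding the offsets in \eqref{eq:node} along the path to this leaf gives
\[
h(q_\nu)=-(\nu-1)uT_\ell-\eps\delta .
\]
By \eqref{eq:bad}, and since $\diam C=r$, no point of $B(q_\nu,2\delta)$ lies in $\cE_\eps$. So no marked point is $(\delta,\eps)$-optimal.

The oracle outputs $z^k:=q_\nu$ at the times $(\nu-1)T_\ell<k\le\nu T_\ell$, and repeats its last output after time $T_0$. We say that these times belong to the $\nu$-th leaf and to its ancestors. A node of depth $l$ then owns $T_l$ consecutive times.

\emph{Step 4: the rule rarely gets ahead of the oracle.} Fix $1\le k\le T_0$. Let $\alpha_0,\dots,\alpha_\ell$ be the nodes that own $k$, from the root to the leaf. Let $k_l$ be the first time owned by $\alpha_l$ for $l\ge1$, and set $k_0:=0$. Regard the needle of a leaf as its only child. For $1\le i\le k$, call the following objects \emph{hidden at time $i$}:
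\begin{itemize}
\item all later siblings of $\alpha_1,\dots,\alpha_\ell$, and the needle of $\alpha_\ell$;
\item the nodes $\alpha_l$ with $k_l\ge i$.
\end{itemize}
The collection of hidden objects shrinks as $i$ grows. Let $U_i$ be the union of the slots they occupy. Let $h_i$ be obtained from $h$ by deleting their terms from \eqref{eq:leaf} and \eqref{eq:node}. The set $U_i$ is closed, so $h$ and $h_i$ have the same germ at every point outside $U_i$.

Define auxiliary trial points $\tilde y^1,\dots,\tilde y^k$ by running the rule with the same internal randomness and the same oracle outputs and germs, but showing it the germ of $h_i$ at $\tilde y^i$. The point $\tilde y^i$ does not depend on the slot choices of the objects hidden at time $i$. Indeed, these objects are absent from $h_1,\dots,h_{i-1}$. Moreover, each $z^{i'}$ with $i'<i$, together with its germ, is determined by the choices of the nodes that own $i'$, and none of those nodes is hidden at time $i$.

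The set $U_i$ is the union of the slots occupied by hidden children of the nodes $\alpha_l$ with $k_l<i$, since every other hidden object lies inside one of those slots. Fix such an $l$, and condition on the internal randomness and on the choices of all objects that are not hidden at time $i$. This determines $\tilde y^i$ and the position of $\alpha_l$. The point $\tilde y^i$ lies in at most one of the slots available to the children of $\alpha_l$. That slot is occupied by a hidden child with conditional probability at most $1/m_l$. A union bound over the pairs $(l,i)$ with $k_l<i\le k$ gives
\begin{equation}\label{eq:union}
\Pp\bigl(\tilde y^i\in U_i\text{ for some }i\le k\bigr)\le\sum_{l=0}^{\ell}\frac{k-k_l}{m_l}\le\sum_{l=0}^{\ell-1}2^{-l-3}+\frac{T_*-1}{m_*}\le\frac12 .
\end{equation}

\emph{Step 5: counting bad iterates.} Suppose the event in \eqref{eq:union} does not occur. By induction on $i\le k$, the true trial points satisfy $\hat y^i=\tilde y^i$ and $h(\hat y^i)=h_i(\hat y^i)$. Let $\alpha_\ell$ be the $\nu$-th leaf.

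For $i\le k_\ell$, the leaf $\alpha_\ell$ and all later siblings along its path are deleted from $h_i$. If $\alpha_{l+1}$ is the $a$-th child of $\alpha_l$, the summand of each earlier sibling is at least $-(a-1)uT_{l+1}$, which is the offset of $\alpha_{l+1}$. Hence $h_i$ is at least the sum of the offsets along the path:
\[
h_i\ge-(\nu-1)uT_\ell>h(q_\nu).
\]
The point $x^0$ and the earlier marked points also have values above $h(q_\nu)$. Therefore $x^{k_\ell}=z^{k_\ell}=q_\nu$.

For $k_\ell<i\le k$, the needle of $\alpha_\ell$ and the later siblings are still deleted, so $h_i\ge h(q_\nu)$. No trial point is accepted at these times, and $z^i=q_\nu$. Hence $x^k=q_\nu$.

Thus each $x^k$ with $1\le k\le T_0$ is a marked point with probability at least $1/2$, and
\[
\E Z_{\delta,\eps}(C)\ge\frac{T_0}2\ge\frac{\tau_0}4\ge2^{-11}\Lambda^\theta\ge2^{-17}\,24^{-n}S^\theta .
\]

\emph{Step 6: part (ii).} Replace \eqref{eq:leaf} by the deterministic function $g(x):=-\max\{0,4\delta-\norm x\}$, with marked point $2\delta e$ and no needle. Take $T_*=\tau_*=1$, $u=5\delta$ and $\Lambda=r/(10\delta)$. Then $g$ is $1$-Lipschitz, vanishes outside $B(0,R_\ell)$, takes values in $(-uT_\ell,0]$, and equals $-2\delta$ at the marked point.

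The construction and the argument of Steps 4 and 5 apply with $h(q_\nu)=-(\nu-1)uT_\ell-2\delta$. Now $k=k_\ell$, so the term $l=\ell$ in \eqref{eq:union} and the times $k_\ell<i\le k$ in Step 5 do not arise. The expected number of iterates at marked points is therefore at least $2^{-11}\Lambda^\theta\ge2^{-15}(r/\delta)^\theta$.

Each ball $B[q_\nu,\delta]$ lies in the interior of $C$. The function $h$ is smooth near this ball and satisfies $\langle\nabla h,e\rangle\ge\sqrt3/2>1/2$ on it. So the ball contains no $\frac12$-d-stationary point, and every convex combination of gradients over it has norm greater than $1/2$.
\end{proof}

\end{document}
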